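\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{A Short Proof of the Central Limit Theorem for\\
Vision-Guided Crop Yield Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Field photos can sharpen an estimate of average crop yield based on a few
crop cuts. \citet{li2025} combine the two through cross-fitted vision
models, a linear recalibration, and a tuning coefficient, all learned from
the same labels. Their main theorem says that the resulting estimator has
the same normal limit as an oracle that knows the limits of all three. We
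prove this theorem in about a page, with no additional moment or rate
conditions. One norm controls every statistic that enters the estimator,
and one second-moment identity shows that the fitted control values are
close to the oracle values in that norm. Consistency of the tuning
coefficient and equivalence with the oracle then follow together. Two
examples show that neither nondegeneracy of the limiting control function
nor the independence that is implicit in the original proof can be dropped.
\end{abstract}

\section{Introduction}

Area-based crop insurance pays out according to the average yield in a zone,
so the insurer must know both this average and how precisely it has been
estimated. Crop cuts measure yield directly but are expensive. Photos are
cheap, but yields predicted from them can be biased.

\citet{li2025} recently combined the two sources using prediction-powered
inference (PPI). Their guarantee is a central limit theorem, which needs an
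argument because the labels are used repeatedly: to train the vision models,
to recalibrate the predictions, and to choose how much weight the
predictions receive. Their proof takes several pages. It first bounds the
effect of the fitting errors on a difference of sample means, and then uses
a longer, separate calculation to show that the chosen weight is consistent.

We show that one calculation does both jobs. The probabilistic device is the
standard one for cross-fitting: condition on a fitted model and take a
second moment over the observations it has not seen
(\citealp{chernozhukov2018}; \citealp[Lemma~2]{kennedy2020}). Our
contribution is the choice of what to apply it to. We split the error by
model, treating labeled and unlabeled fields together, and measure each
piece in a norm that dominates all the statistics in the estimator.

Sections~\ref{sec:data}--\ref{sec:vision} set out the sampling model, the
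estimator, and the cross-fitting scheme. Section~\ref{sec:control} states
the theorem, Section~\ref{sec:results} compares the two proofs, and
Section~\ref{sec:summary} sums up. The examples are in
Appendix~\ref{app:examples}, and the complete proof is in
Appendix~\ref{app:proof}.

\section{Data}\label{sec:data}

The theorem concerns one zone at a time, so we fix a zone and omit its
index. A generic field has yield $Y$, photo $V$, and covariates
$X\in\R^p$, where $\E[Y^2]<\infty$ and $\E[X^\top X]<\infty$. The target is
$\theta=\E[Y]$.

The labeled fields $i=1,\dots,n$ are i.i.d.\ copies of $(Y,V,X)$.
Independently of them, the unlabeled fields $i=n+1,\dots,n+N$ are i.i.d.\
copies of $(V,X)$. Limits are taken as $n\to\infty$ with
$n/N\to\rho\in[0,\infty)$. We write $\bar Y$ and $s_Y$ for the sample mean
and standard deviation of $Y_1,\dots,Y_n$.

\section{Prediction-powered inference}\label{sec:ppi}

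PPI \citep{angelopoulos2023a} corrects $\bar Y$ by comparing predictions on
the labeled and unlabeled samples. Let $a_i=1/n$ for $i\le n$ and
$a_i=-1/N$ for $i>n$. For $u\in\R^{n+N}$ with average entry $\bar u$, define
\[
D(u)=\sqrt n\sum_{i=1}^{n+N}a_iu_i,\qquad
C(u)=\frac{\sum_{i=1}^{n}(Y_i-\bar Y)u_i}{n-1},\qquad
S(u)=\Bigg(\frac{\sum_{i=1}^{n+N}(u_i-\bar u)^2}{n+N-1}\Bigg)^{1/2}.
\]
These are the scaled difference of the two sample means, the sample
covariance with the yields, and the pooled sample standard deviation. Given
a vector $f\in\R^{n+N}$ of control values, the PPI++ estimator of
\citet{angelopoulos2023b}, as implemented in Algorithm~1 of \citet{li2025},
is
\begin{equation}\label{eq:estimator}
\hat\theta=\bar Y-\frac{\hat\lambda D(f)}{\sqrt n},\qquad
\hat\lambda=\frac{N}{n+N}\,\frac{C(f)}{S(f)^2}.
\end{equation}
We set $\hat\lambda=0$ if $S(f)=0$.

\section{Computer vision models}\label{sec:vision}

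Fix $K\ge2$. The labeled fields of every zone are divided at random,
independently of the data, into $K$ folds. Call the folds of our zone
$I_1,\dots,I_K$. \citet{li2025} make them as equal as possible; we need only
$\big||I_k|-n/K\big|\le\sqrt n$.

The model $\hat g_k$ is trained on the labeled fields outside fold $k$,
pooled over zones. A labeled field is scored by the model that held it out,
and an unlabeled field by the average of the models. One formula covers both
cases:
\begin{equation}\label{eq:weights}
\hat Y_i=\sum_{k=1}^K w^k_i\,\hat g_k(V_i),\qquad
w^k_i=\begin{cases}1,& i\in I_k,\\ 1/K,& i>n,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Note that $\sum_k w_i^k=1$ for every $i$.

We take the held-out fields to be independent of the training, in the usual
sense:
\begin{equation}\label{eq:heldout}
\text{given $(I_k,\hat g_k)$, the photos $V_i$ with $w^k_i\ne0$ are i.i.d.\
copies of $V$.}
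\end{equation}
This holds automatically when different zones are sampled independently.
\citet{li2025} leave the condition implicit in their statement and use it in
their proof, when they compute the conditional mean and variance of their
$\tilde A_k$. Without it the theorem is false
(Appendix~\ref{app:dependent}).

Finally, let $g$ be a fixed function with $\E[g(V)^2]<\infty$, let $P_V$ be
the law of $V$, and put $\varepsilon_k=\|\hat g_k-g\|_{L^2(P_V)}$. We will
assume $\varepsilon_k\pto0$. This covers mean square convergence of the
models whether it is meant in probability or as
$\E[\varepsilon_k^2]\to0$.

\section{Learning the control function}\label{sec:control}

The control values are a linear recalibration of the predictions and
covariates, with coefficients
$\hat\beta=(\hat\beta_0,\dots,\hat\beta_{p+1})^\top$. \citet{li2025} obtain
$\hat\beta$ from a cross-validated LASSO on the labeled fields of several
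zones. Here it may depend on the data in any way. For a fixed vector
$\beta$, write
\[
f_i=(1,\hat Y_i,X_i^\top)\hat\beta,\qquad
f_i^*=(1,g(V_i),X_i^\top)\beta,\qquad
F=(1,g(V),X^\top)\beta .
\]

Several related estimators have been analyzed. \citet{zrnic2024} prove a
central limit theorem for the predictions~\eqref{eq:weights} without
recalibration or tuning, and \citet{chen2026} use their lemmas to treat a
cross-fitted PPI++ estimator. The closest earlier construction we know is
that of \citet{guo2021}, who follow cross-fitting with an in-sample linear
regression in randomized experiments, assuming fourth moments and $L^4$
convergence. \citet{lee2026} calibrate on out-of-fold predictions and take
convergence of the resulting Gram matrix as a hypothesis. For a model
trained on separate data, \citet{vanderlaan2026} show that linear
calibration and PPI++ agree to first order. We use none of these results.

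\begin{theorem}[\citealp{li2025}, Theorem~1]\label{thm:main}
In the setting above, suppose that $\hat\beta\pto\beta$ and that
$\varepsilon_k\pto0$ for $k=1,\dots,K$. If $\Var(F)>0$, then
\[
\hat\lambda\pto\lambda=\frac{\Cov(Y,F)}{(1+\rho)\Var(F)}
\]
and
\begin{equation}\label{eq:clt}
\sqrt n(\hat\theta-\theta)\dto\mathcal N(0,\sigma^2),\qquad
\sigma^2=\rho\lambda^2\Var(F)+\Var(Y-\lambda F).
\end{equation}
If $\Var(F)=0$ and $\hat\lambda=O_p(1)$, then~\eqref{eq:clt} holds for any
real $\lambda$, with $\sigma^2=\Var(Y)$.
\end{theorem}

Applying this in each zone, with the coefficients of that zone's study
region, gives the original statement. That statement ends with the proviso
$\Var(F)>0$, without which $\lambda$ is undefined.
Appendix~\ref{app:degenerate} shows that the proviso must be read as
applying to the normal limit as well.

Substituting for $\lambda$ gives
$\sigma^2=\Var(Y)-\Cov(Y,F)^2/\{(1+\rho)\Var(F)\}$. Thus $\hat\theta$ is
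asymptotically at least as precise as $\bar Y$.

\section{Results}\label{sec:results}

The only previous proof of Theorem~\ref{thm:main} that we know is in
Appendix~C of \citet{li2025}. Both proofs begin with the elementary limit
theorem for the oracle. Table~\ref{tab:compare} shows what happens to the
remaining steps. The largest saving is in the consistency of $\hat\lambda$,
which takes up more than half of the original argument and now needs no
separate estimate of the fitting error.

\begin{table}[ht]
\centering
\caption{The steps of the original proof and their replacements}
\label{tab:compare}
\smallskip
\begin{tabularx}{\linewidth}{|l|X|X|}
\hline
Quantity & \citet{li2025} & Appendix~\ref{app:proof}\\
\hline
Difference of means & Conditional variance of a rebalanced fold sum
 & Second term of~\eqref{eq:moment}\\
Unequal folds & A separate remainder estimate
 & First term of~\eqref{eq:moment}\\
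Labeled squared error & Expansion of a square, with bounds on cross terms
 & Third term of~\eqref{eq:moment}\\
Unlabeled squared error & A second expansion, including all pairs of models
 & The same third term\\
Sample covariance & Cauchy--Schwarz and a centering estimate
 & Cauchy--Schwarz\\
Sample variance & Difference of squares, Cauchy--Schwarz, and Minkowski twice
 & Triangle inequality for $S$\\
\hline
\end{tabularx}
\end{table}

The original also quotes two lemmas from another paper. The proof here uses
only the law of large numbers, the classical central limit theorem,
Slutsky's theorem, and the Markov and Cauchy--Schwarz inequalities.

\section{Summary and discussion}\label{sec:summary}

The estimator sees the control values only through $D$, $C$, and $S$. It is
therefore enough to show that $f-f^*$ is small in a norm dominating these
three statistics. The same argument covers two cases outside the original
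statement: $\rho=0$, where photos far outnumber crop cuts, and fold sizes
that differ from $n/K$ by as much as $\sqrt n$. Like the original, the
theorem is asymptotic and makes no claim about bootstrap coverage in small
zones.

\appendix

\section{Additional results}\label{app:examples}

The following examples justify our reading of the original hypotheses. They
are not needed for the proof of Theorem~\ref{thm:main}.

Both have two zones in one study region, each with $n$ labeled and $N=n$
unlabeled fields. The photo $V$ is a real number, $Y=V$, and there are no
covariates. The LASSO has an unpenalized intercept, and cross-validation
chooses among penalties below a cap that tends to zero, as suggested in
Appendix~C of \citet{li2025}. With one regressor, the LASSO slope is a
soft-thresholded sample covariance divided by a sample variance. That
variance has a positive limit in both examples, so $\hat\beta$ has the same
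limit as least squares.

\subsection{A constant limiting control function}\label{app:degenerate}

Let the zones be independent, with $V$ uniform on $\{-1,1\}$ in the first
and on $\{-2,2\}$ in the second. For every $k$, let $\hat g_k(v)=v/n$ if
$|v|=1$ and $\hat g_k(v)=v$ if $|v|=2$. The limit $g$ vanishes in the first
zone. In the pooled labeled sample, the means of $Y$ and $\hat Y$ tend to
$0$, while their covariance and the variance of $\hat Y$ both tend to $2$.
Hence $\hat\beta\pto(0,1)^\top$ and $F=0$ in the first zone. There the
formula in~\eqref{eq:clt} gives $\sigma^2=1$ for every real $\lambda$.

However, in that zone $f_i=\hat\beta_0+\hat\beta_1V_i/n$, and
$\hat\lambda D(f)$ is unchanged when $f$ is shifted by a constant or
multiplied by a nonzero constant. So with probability tending to one,
$\hat\theta$ equals the estimator~\eqref{eq:estimator} with control values
$V_i$. Theorem~\ref{thm:main} applies to that estimator with $F=Y$,
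$\rho=1$, and $\lambda=1/2$. The true limiting variance is therefore $1/2$.

\subsection{Dependence between zones}\label{app:dependent}

Let $V$ be uniform on $[0,1]$ and let the second zone duplicate the fields
of the first, with folds drawn uniformly and independently in the two zones.
Set
\[
\hat g_k(v)=v+n^{-1/4}\,\mathbf 1\{v\text{ is a training photo of model }k\}.
\]
These models converge uniformly to $g(v)=v$. It follows that
$\hat\beta\pto(0,1)^\top$, $F=V$, and $\hat\lambda\pto1/2$. Every hypothesis
of Theorem~\ref{thm:main} other than~\eqref{eq:heldout} holds.

Let $B$ be the fraction of labeled fields whose two copies receive different
fold numbers. Almost surely, $\hat Y_i=V_i+n^{-1/4}$ on these fields and
$\hat Y_i=V_i$ on all others. Therefore
\[
\sqrt n(\hat\theta-\theta)=O_p(1)-\big(\tfrac12+o_p(1)\big)n^{1/4}B .
\]
Since $B\le1$, we have
$\Pr(B\ge\frac14)\ge\E[B]-\frac14\to\frac34-\frac1K>0$. Hence
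$\sqrt n(\hat\theta-\theta)$ is not even bounded in probability.

\section{Discussion and proof of Theorem~\ref{thm:main}}\label{app:proof}

We measure vectors $u\in\R^{n+N}$ by
\[
\|u\|^2=D(u)^2+\sum_i|a_i|u_i^2 .
\]
This is a positive definite quadratic form, so $\|\cdot\|$ is a norm. Its
triangle inequality holds for every realization of the data. For this reason
we can condition on one model at a time, and the dependence among the models
and $\hat\beta$ never has to be examined.

\begin{proof}
\emph{Step 1: the oracle.} With $\mu=\E[F]$,
\[
\sqrt n(\bar Y-\theta)-\lambda D(f^*)
=\frac1{\sqrt n}\sum_{i\le n}\big\{Y_i-\theta-\lambda(f_i^*-\mu)\big\}
+\lambda\sqrt{\frac nN}\cdot\frac1{\sqrt N}\sum_{i>n}(f_i^*-\mu).
\]
The two sums are independent, and each has centered i.i.d.\ terms of finite
variance. So this expression converges in distribution to
$\mathcal N(0,\sigma^2)$. By~\eqref{eq:estimator} and Slutsky's theorem,
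\eqref{eq:clt} will follow from
\begin{equation}\label{eq:goal}
\hat\lambda D(f)=\lambda D(f^*)+o_p(1).
\end{equation}

\emph{Step 2: a second moment.} Fix $w\in[0,1]^{n+N}$ with $|D(w)|\le1$. Let
$u_i=w_i\xi_i$, where the $\xi_i$ with $w_i\ne0$ are i.i.d.\ copies of a
square integrable $\xi$. Split $\E[D(u)^2]$ into squared mean and variance.
Since $n\sum_ia_i^2=1+n/N$ and $\sum_i|a_i|=2$,
\begin{equation}\label{eq:moment}
\E\|u\|^2
=D(w)^2(\E\xi)^2+n\sum_ia_i^2w_i^2\Var(\xi)+\sum_i|a_i|w_i^2\,\E[\xi^2]
\le\Big(4+\frac nN\Big)\E[\xi^2].
\end{equation}

\emph{Step 3: $f$ is close to $f^*$.} Put
$e^k_i=w^k_i\,(\hat g_k-g)(V_i)$, and let $\psi^0,\dots,\psi^{p+1}$ be the
columns of the matrix with rows $(1,g(V_i),X_i^\top)$.
By~\eqref{eq:weights},
\begin{equation}\label{eq:split}
f-f^*=\hat\beta_1\sum_{k=1}^Ke^k
+\sum_{\ell=0}^{p+1}(\hat\beta_\ell-\beta_\ell)\psi^\ell .
\end{equation}
Taking $w=(1,\dots,1)$ in~\eqref{eq:moment}, so that $D(w)=0$, shows that
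$\|f^*\|$ and each $\|\psi^\ell\|$ are $O_p(1)$. Next,
$D(w^k)=(|I_k|-n/K)/\sqrt n$ lies in $[-1,1]$. By~\eqref{eq:heldout}, we may
therefore apply~\eqref{eq:moment} to $e^k$ conditionally on
$(I_k,\hat g_k)$, with $\E[\xi^2]=\varepsilon_k^2$. The conditional Markov
inequality, followed by taking expectations, gives
\[
\Pr\big(\|e^k\|>t\varepsilon_k\big)\le(4+n/N)/t^2\qquad\text{for all }t>0 .
\]
As $\varepsilon_k\pto0$, we get $\|e^k\|\pto0$. Since $\hat\beta\pto\beta$,
the triangle inequality in~\eqref{eq:split} yields $\|f-f^*\|\pto0$.

\emph{Step 4: conclusion.} For $n\ge2$ and every $u$,
\[
|D(u)|\le\|u\|,\qquad |C(u)|\le\sqrt2\,s_Y\|u\|,\qquad S(u)\le\|u\| .
\]
The second bound is Cauchy--Schwarz together with $1/(n-1)\le2/n$. The third
holds because centering does not increase a sum of squares and
$1/(n+N-1)\le|a_i|$. Now $D$ and $C$ are linear, $S$ is a seminorm, and
$s_Y=O_p(1)$. So each of the three changes by $o_p(1)$ when $f^*$ is
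replaced by $f$. Applying the law of large numbers to $C(f^*)$ and
$S(f^*)^2$, we obtain
\[
D(f)=D(f^*)+o_p(1),\qquad C(f)\pto\Cov(Y,F),\qquad S(f)^2\pto\Var(F).
\]
If $\Var(F)>0$, then $\hat\lambda\pto\lambda$ by~\eqref{eq:estimator},
and~\eqref{eq:goal} follows because $|D(f^*)|\le\|f^*\|=O_p(1)$. If
$\Var(F)=0$, then $D(f^*)=0$ almost surely, and~\eqref{eq:goal} follows from
$\hat\lambda=O_p(1)$.
\end{proof}

\end{document}
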